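# Distributed Constrained Optimization at the Optimal Centralized Rate by a Space-Dilation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a time-varying directed network that minimize a coupled convex cost subject to local constraints and coupled convex inequality constraints. Chang, Nedić and Scaglione proved, without a rate, that a consensus-based primal-dual perturbation method converges for this problem. Later distributed methods attain the rate $O(1/k)$ for separable costs. Under the original assumptions on the problem, we give a distributed first-order algorithm whose output after $k$ time slots is feasible and has error at most $CLD^2/k^2$, plus a transient that decays faster than any power of $k$. In one slot, an agent evaluates its own functions once and sends one message whose length is independent of the dimension of its decision variable. Here $L$ is the smoothness constant of the Lagrangian, $D$ is the diameter of the domain, and $C$ is an absolute constant. The leading term is therefore independent of the communication graphs, and it matches the lower bound for centralized minimization without coupled constraints. The result extends to non-smooth constraints, and a variant converges to an optimal primal-dual pair.

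## I. Introduction

In demand response, network flow control and distributed regression, agents make private decisions that interact through a few network-wide sums. Chang, Nedić and Scaglione [1] formulated a general problem of this kind. Its cost is a function of a sum of $M$-dimensional local mappings, and a sum of $P$-dimensional local mappings must be non-positive. Their main theorem states that a consensus-based primal-dual perturbation (PDP) algorithm converges to an optimal primal-dual pair. We ask how fast this problem can be solved when both gradient evaluations and messages take time.

**Contributions:** We show that, after a transient, the coupling and the network cost only an absolute constant factor. Theorem 1 gives feasible points with

$$
\bar{\mathcal F}(x^{(k)})-\mathcal F^\star\le \frac{C\,(G_{\bar{\mathcal F}}+D_\lambda\sqrt P\,G_g)\,D^2}{k^2}+A\,e^{-(k/k_0)^{1/3}} .
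$$

The index $k$ counts all time slots, including those spent in inner loops and in relaying messages. The constant in parentheses is the one in the step-size condition of [1, Theorem 2]. The graphs enter only through $A$ and $k_0$, and the dimension of the decision variables does not appear. The first term is optimal up to the value of $C$.

We need neither strong convexity nor doubly stochastic weights. As in [1], the network cost is convex, but the outer function and the local mappings that compose it need not be. Theorem 2 treats non-smooth constraints, and Theorem 3 adds convergence of the primal and dual iterates.

**Related works:** For separable convex costs with nonlinear coupled constraints, the rate $O(1/k)$ is known on fixed graphs [2], [3]. On time-varying graphs it is known with several communication rounds per iteration [4], and for the dual value under strong convexity [5]. The faster distributed rates that we know of require more structure. Linear rates hold for strongly convex costs with affine constraints [6], [7]. Accelerated rates hold for smooth convex costs with affine equality constraints [8], [9], where the communication bounds are multiplied by condition numbers of the network and of the constraints.

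The closest results are centralized. Xu [10] nests accelerated gradient steps inside a cutting-plane method and needs about $P\varepsilon^{-1/2}$ gradients for accuracy $\varepsilon$, up to logarithmic factors. Related methods for problems with a low-dimensional block appear in [11], [12]; the latter avoids accurate inner solves. Zhang and Lan [13] need only $O(\varepsilon^{-1/2})$ gradients, but each of their steps solves a program that couples all variables. Their variant based on matrix-vector products needs $O(1/\varepsilon)$ products. Solving the coupled programs by cutting planes over a network would multiply the running time by a network factor and by $P\log(1/\varepsilon)$. In our bound, such quantities occur only in an additive term. There is no conflict with dimension-free lower bounds such as those of [9], [14], because $k_0$ grows with $P$.

We build on several known ideas:

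- Splitting the constraint by penalized allocations is primal decomposition; see [15].
- The outer iteration draws on accelerated level and inexact proximal methods [16], [17].
- Combining a distance argument with space dilations and a determinant argument goes back to the second-order perceptron [18] and the subgradient ellipsoid method [19].
- The local solver is the accumulative regularization of [20], run with the accelerated scheme of [21].

Here these ideas are combined so that agents can take many steps without communicating, although the cost is non-separable and the directions through which they interact move with the iterates.

**Synopsis:** Section II states the problem and reviews the result of [1]. Section III describes the algorithm. Section IV contains the assumptions, the theorems and their proofs, and Section V concludes. Four lemmas are proved in the appendices.

## II. Problem Formulation, Applications and Brief Review

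### A. Problem Formulation

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^K$. It knows $\mathcal X_i$ and can evaluate $f_i:\mathbb R^K\to\mathbb R^M$, $g_i:\mathbb R^K\to\mathbb R^P$ and $\mathcal F:\mathbb R^M\to\mathbb R$. With $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$, the problem is

$$
\mathcal F^\star=\min_{x\in\mathcal X}\ \bar{\mathcal F}(x):=\mathcal F\Big(\sum_{i=1}^N f_i(x_i)\Big)\quad\text{s.t.}\quad g(x):=\sum_{i=1}^N g_i(x_i)\preceq0. \tag{1}
$$

Throughout, the sets $\mathcal X_i$ are compact and convex, $\bar{\mathcal F}$ is continuous and convex on $\mathcal X$, and every component $g_{ip}$ is convex. As in [1], a Slater point $\bar x\in\mathcal X$ is given, so that $\gamma_0:=\min_p\{-\sum_i g_{ip}(\bar x_i)\}>0$. We fix positive bounds $D\ge\operatorname{diam}\mathcal X$ and $C_g\ge\max_i\max_{\mathcal X_i}\|g_i\|$.

Time is slotted. In slot $k$, each agent may perform one *local step* and send one *packet* of $M+P$ real numbers to its out-neighbors in a directed graph $\mathcal G(k)$. A local step consists of one evaluation of $f_i,g_i,\mathcal F$ and their derivatives, and one proximal subproblem over the agent's own set, as specified in Section III.

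Unmarked norms are Euclidean or spectral, and $\|v\|_B^2=v^TBv$. The notation $O(\cdot)$ hides only absolute constants in Sections III and IV and in the appendices.

### B. Application to Smart Grid Control

In the demand response problem studied numerically in [1], the load profiles are linear in the schedules $x_i$, and the cost penalizes the mismatch between total load and purchased power. All $f_i$ are then affine, as they are in linear regression. Separable costs are another special case, with $M=1$ and $\mathcal F$ the identity.

To exploit such structure, write $\mathcal F(\cdot)=\tilde{\mathcal F}(\Pi\,\cdot)+(\text{a linear function})$, where $\Pi$ selects some of the coordinates. The choice $\Pi=I$ is always allowed. Let $J_i(x_i)$ be the Jacobian of $\Pi f_i$. In all the cases just mentioned, $J_i$ can be taken constant.

### C. The PDP Theorem and a Penalty Reformulation

Let $\mathcal L(x,\lambda)=\bar{\mathcal F}(x)+\lambda^Tg(x)$. We use the dual set of [1],

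$$
\mathcal D=\{\lambda\succeq0:\|\lambda\|\le D_\lambda\},\qquad D_\lambda>(\bar{\mathcal F}(\bar x)-\mathcal F^\star)/\gamma_0 . \tag{2}
$$

The PDP method seeks a saddle point of $\mathcal L$ on $\mathcal X\times\mathcal D$, using diminishing steps and messages of $M+2P$ numbers. By [1, Theorems 2 and 3], its averaged primal iterates and its dual iterates converge to an optimal pair.

We work instead with

$$
\Phi(x)=\max_{\lambda\in\mathcal D}\mathcal L(x,\lambda)=\bar{\mathcal F}(x)+D_\lambda\|g(x)^+\| . \tag{3}
$$

To split the penalty, let $\mathcal U=\{u\in(\mathbb R^P)^N:\sum_iu_i=0\}$ and $b=\sqrt N C_g/D$, and define

$$
\Psi(x,u)=\bar{\mathcal F}(x)+D_\lambda\sum_i\|(g_i(x_i)-bu_i)^+\|,\qquad u_i(x)=\frac{g_i(x_i)-g(x)/N}{b}. \tag{4}
$$

**Proposition 1.**

(a) *We have $\min_{\mathcal X}\Phi=\mathcal F^\star$, and every saddle point of $\mathcal L$ on $\mathcal X\times\mathcal D$ is an optimal primal-dual pair of (1).*

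(b) *For $y\in\mathcal X$, put $t=\|g(y)^+\|/(\|g(y)^+\|+\gamma_0)$ and $\mathcal R(y)=(1-t)y+t\bar x$. Then $\mathcal R(y)$ is feasible, and $\bar{\mathcal F}(\mathcal R(y))\le\Phi(y)$.*

(c) *The function $\Psi$ is convex, and $\Psi(x,u)\ge\Phi(x)$ on $\mathcal X\times\mathcal U$. Moreover, $u(x)\in\mathcal U$, $\|u(x)\|\le D$ and $\Psi(x,u(x))=\Phi(x)$.*

*Proof:* (a) Slater's condition gives strong duality and a dual solution $\lambda^\star$. From $\mathcal F^\star\le\mathcal L(\bar x,\lambda^\star)\le\bar{\mathcal F}(\bar x)-\gamma_0\|\lambda^\star\|$ we get $\|\lambda^\star\|<D_\lambda$. Also,

$$
\Phi(x)\ge\mathcal F^\star+(D_\lambda-\|\lambda^\star\|)\|g(x)^+\|\qquad(x\in\mathcal X).
$$

So the minimizers of $\Phi$ are the solutions of (1). Since $\lambda^\star\in\mathcal D$, the maximizers of the dual function over $\mathcal D$ are dual solutions.

(b) Each component of $g(\mathcal R(y))$ is at most $(1-t)\|g(y)^+\|-t\gamma_0=0$. By convexity and (2),

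$$
\bar{\mathcal F}(\mathcal R(y))-\mathcal F^\star\le(1-t)(\bar{\mathcal F}(y)-\mathcal F^\star)+t\gamma_0D_\lambda=(1-t)(\Phi(y)-\mathcal F^\star).
$$

(c) The map $v\mapsto\|v^+\|$ is monotone and sublinear, and $bu(x)$ is the orthogonal projection of $(g_i(x_i))_i$ onto $\mathcal U$. All claims follow. ∎

## III. Proposed Distributed Space-Dilation Algorithm

Near a given point, the agents affect one another mainly through $d=N(M+P)$ directions: the allocations $u_i$ and the rows of the $J_i$. We penalize motion in these directions heavily, which lets each agent take many steps alone. A low-rank change of metric then compensates for the penalty at an additive cost.

All communication is by broadcast. To broadcast a packet, the agents reserve $NQ$ slots, during which every agent that holds the packet relays it. Here $Q$ is the connectivity period of the network. It and the constants $L,L_f,G_{\mathcal F}$ are specified in Section IV-A.

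Fix a parameter $\kappa_0\in(0,L]$ and put $\gamma=\sqrt{200NG_{\mathcal F}/\kappa_0}$. Choose $r\in(0,D]$ such that, for all $i$,

$$
\|J_i(x)-J_i(x')\|\le1/\gamma\quad\text{whenever }x,x'\in\mathcal X_i,\ \|x-x'\|\le r. \tag{5}
$$

Such an $r$ exists when the $f_i$ are continuously differentiable, by uniform continuity.

The algorithm runs in epochs. Let $\varepsilon_0=NC_gD_\lambda$. An epoch with tolerance $\varepsilon\le\varepsilon_0$ uses

$$
\begin{gathered}
\gamma_u=\frac{4\varepsilon_0}{\varepsilon},\qquad \ell_\varepsilon=\ln(1+\gamma^2L_f^2+\gamma_u^2),\qquad
\frac1\theta=\max\Big\{\frac{102\,d\,\ell_\varepsilon D}{r},\ \Big(\frac{200\kappa_0D^2}{\varepsilon}\Big)^{1/4}\Big\},\\
\tau=\theta^2,\qquad \kappa=\frac{\varepsilon}{200\tau^2D^2},\qquad n_r=\Big\lfloor\frac{r}{4\tau D}\Big\rfloor .
\end{gathered} \tag{6}
$$

These choices give $\theta\le1/20$, $\kappa\ge\kappa_0$ and $n_r\ge\max\{1,r/(8\tau D)\}$.

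The state consists of an incumbent $y\in\mathcal X$, a center $\zeta\in\mathbb R^{NK}\times\mathcal U$, frozen Jacobians $\bar J_i$, and a matrix $Z$ with at most $d$ columns, all in $\mathbb R^{NK}\times\mathcal U$. Each agent stores its own rows. Define

$$
E=\operatorname{diag}(\gamma\bar J_1^T,\dots,\gamma\bar J_N^T,\gamma_uI_{NP}),\qquad S=I+EE^T,\qquad H=I-ZZ^T, \tag{7}
$$

and write $\|\cdot\|_*=\|\cdot\|_{S^{-1}}$. The matrix $E$ has at most $d$ columns, and $S$ is block diagonal. When $S$ or one of its norms is applied to a block of a vector, the corresponding block of $S$ is meant.

One iteration consists of the following steps.

**1) Query point:** The agents compute

$$
(w,u)=(1-\tau)(y,u(y))+\tau\zeta,\qquad a_i=\arg\min_{x\in\mathcal X_i}\|x-w_i\|_S. \tag{8}
$$

If $\|w-a\|_S\ge\tau D$, they set $V=(S(w-a),0)$ and go to Step 4.

**2) Local optimization:** Let $T_i=\{x\in\mathcal X_i:\|x-w_i\|_S\le\tau D\}$ and $h_i(x)=\mathcal F(f_i(x)+\sum_{j\ne i}f_j(a_j))$. Define

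$$
\varphi_i(x)=h_i(x)+D_\lambda\|(g_i(x)-bu_i)^+\|+\frac\kappa2\|x-w_i\|_S^2\qquad(x\in T_i), \tag{9}
$$

with $\varphi_i=+\infty$ outside $T_i$. The model $\varphi_i(x;x')$ is obtained by replacing $h_i$ with its linearization at $x'$, and $g_i$ with $g_i(x;x')$. For smooth constraints, $g_i(x;x')$ is the linearization of $g_i$ at $x'$. For non-smooth constraints, $g_i(x;x')=g_i(x)$. The subproblem of a local step is either the projection in (8) or the minimization of such a model plus a convex quadratic, together with its multipliers.

If $\kappa\ge8L$, agent $i$ sets $\hat x_i=a_i$. Otherwise it computes an approximate minimizer $\hat x_i\in T_i$ of $\varphi_i$ by the routine in Appendix A, without communicating.

**3) Correction and descent test:** The agents broadcast $f_i(\hat x_i)$. Agent $i$ forms $e_i=\nabla_{x_i}\bar{\mathcal F}(\hat x)-\nabla h_i(\hat x_i)$ and computes

$$
y_i'=\arg\min_x\ \varphi_i(x;\hat x_i)+e_i^Tx+L\|x-\hat x_i\|_S^2 . \tag{10}
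$$

By the minimax theorem and the strict inequality $\|a_i-w_i\|_S<\tau D$, there are multipliers $\lambda_i\in\mathcal D$ and $\mu_i\ge0$ such that:

- $\lambda_i^T(g_i(y_i';\hat x_i)-bu_i)=D_\lambda\|(g_i(y_i';\hat x_i)-bu_i)^+\|$;
- $\mu_i=0$ unless $\|y_i'-w_i\|_S=\tau D$;
- $y_i'$ minimizes $\nabla_{x_i}\bar{\mathcal F}(\hat x)^Tx+\lambda_i^Tg_i(x;\hat x_i)+\frac{\kappa+\mu_i}2\|x-w_i\|_S^2+L\|x-\hat x_i\|_S^2$ over $\mathcal X_i$.

If $\Phi(y')\le\Phi(y)-\tau\varepsilon/2$, the iteration is a *descent*: the agents set $y\leftarrow y'$ and skip Step 4. After every $n_r$-th descent of the epoch they also *refresh*, which means setting $\bar J_i=J_i(y_i)$ and emptying $Z$.

If the test fails, they form $V=(V_x,V_u)$, where

$$
V_{x,i}=(\kappa+\mu_i)S(w_i-y_i')+2LS(\hat x_i-y_i'),\qquad V_{u,i}=-b\Big(\lambda_i-\frac1N\sum_j\lambda_j\Big). \tag{11}
$$

**4) Cut and dilation:** If $V\ne0$, the agents compute $h=HV/\|V\|_H$ and update

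$$
\zeta\leftarrow\zeta-2\theta D\,h,\qquad Z\leftarrow[\,Z,\ \sqrt\theta\,h\,]. \tag{12}
$$

If $Z$ now has $d+1$ columns, they choose a unit vector $\omega$ with $E^TZ\omega=0$. They then replace $Z$ by $Z\Omega$, where the columns of $\Omega$ form an orthonormal basis of $\omega^\perp$. All agents make these choices by the same rule. Since $V\in\mathbb R^{NK}\times\mathcal U$, the center and the columns of $Z$ remain in this subspace.

> **Algorithm 1: Distributed Space-Dilation Algorithm**
>
> 1. Set $y=\bar x$, and output $\bar x$.
> 2. For $s=1,2,\dots$, run an epoch with $\varepsilon=2^{-s}\varepsilon_0$:
>    - set $\zeta=(y,0)$ and refresh;
>    - perform $\lceil3/\tau\rceil$ iterations of Steps 1–4;
>    - output $\mathcal R(y)$.

We write $x^{(k)}$ for the latest output at the end of slot $k$. Agent $i$ holds its component $x_i^{(k)}$.

## IV. Convergence Analysis

### A. Assumptions

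**Assumption 1.** Each $f_i$ is continuously differentiable. We let $L_f$ bound $\|J_i\|$ on $\mathcal X_i$ for all $i$.

**Assumption 2.** The gradient $\nabla\mathcal F$ is $G_{\mathcal F}$-Lipschitz, and $\nabla\bar{\mathcal F}$ is $G_{\bar{\mathcal F}}$-Lipschitz on $\mathcal X$, where $G_{\mathcal F},G_{\bar{\mathcal F}}>0$.

**Assumption 3.** Each $g_{ip}$ is differentiable, with a $G_g$-Lipschitz gradient on $\mathcal X_i$.

**Assumption 4.** The union of any $Q$ consecutive graphs $\mathcal G(k)$ is strongly connected.

Each assumption is implied by the one with the same number in [1]. Under Assumption 4, the set of agents holding a packet grows at least once every $Q$ slots until it contains everyone, so each broadcast succeeds.

We put $L=G_{\bar{\mathcal F}}+D_\lambda\sqrt P\,G_g$ for smooth constraints and $L=G_{\bar{\mathcal F}}$ for non-smooth constraints.

### B. Main Convergence Results

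**Theorem 1.** *There is an absolute constant $C$ with the following property. Let Assumptions 1–4 hold, and run Algorithm 1 with $\kappa_0=L/(N^3Q)^2$. Then, for every $k\ge1$, the point $x^{(k)}$ is feasible for (1), and*

$$
\bar{\mathcal F}(x^{(k)})-\mathcal F^\star\le\frac{CLD^2}{k^2}+A\exp\big(-(k/k_0)^{1/3}\big), \tag{13}
$$

*where $A=(5+\gamma L_f)\varepsilon_0$ and $k_0=CN^3Q\,(dD/r)^2$.*

If the $J_i$ are constant, one may take $r=D$. If they are $G_f$-Lipschitz, one may take $r=\min\{D,1/(\gamma G_f)\}$, and $k_0$ is then polynomial in the problem parameters.

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold, and use $g_i(x;x')=g_i(x)$. Then Theorem 1 holds with $L=G_{\bar{\mathcal F}}$.*

As in [1, Theorem 3], the non-smooth $g_i$ are kept inside the local proximal subproblem. The next theorem recovers the convergence of iterates proved in [1].

**Theorem 3.** *In the setting of either theorem, the variant in Section IV-E produces feasible points $x^{(k)}$ and multipliers $\lambda^{(k)}$ that converge to an optimal primal-dual pair of (1). Moreover, $\bar{\mathcal F}(x^{(k)})-\mathcal F^\star\le CLD^2/k^2$ for all $k\ge k_1$. Here $C$ is absolute, and $k_1$ depends only on $N,M,P,Q$ and the constants introduced above, not on $K$.*

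*Remark 1 (Optimality).* The following lower bound is classical [22], [23]. For every $k$, every sufficiently large $K$ and every deterministic first-order method, there is a convex quadratic with $L$-Lipschitz gradient and a minimizer in a prescribed ball of diameter $D$, on which the error after $k$ evaluations is at least $cLD^2/k^2$. The constant $c>0$ is absolute.

Give this quadratic and this ball to agent 1. Let the other sets be singletons, let $\mathcal F$ be the identity, and let $g_i\equiv-1$. On these instances one can take $r=D$ and $D_\lambda=LD^2$, so $A$ and $k_0$ do not vary with $k$. Hence, among bounds that are uniform in $K$, the first term of (13) is optimal up to $C$, even with unlimited communication.

*Remark 2 (Requirements).* Unlike the PDP method, Algorithm 1 requires the agents to know their indices and valid values of $Q$, $r$ and the other constants in (6). Its local subproblem needs no further function evaluations in the smooth case, but it is more expensive than a projection. It is a single-agent analogue of the constrained step in [13]. As in [1], arithmetic and messages are exact.

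### C. Proof of Theorem 1

Convexity and Assumption 3 give, for $x,x'\in\mathcal X_i$,

$$
g_i(x;x')\preceq g_i(x),\qquad D_\lambda\|g_i(x)-g_i(x;x')\|\le\frac{L-G_{\bar{\mathcal F}}}{2}\|x-x'\|^2 . \tag{14}
$$

The function $h_i$ is a restriction of $\bar{\mathcal F}$, so it is convex on $\mathcal X_i$ with a $G_{\bar{\mathcal F}}$-Lipschitz gradient. Since $S\succeq I$, the convex model $\varphi_i(\cdot;x')$ satisfies

$$
\varphi_i(x;x')\le\varphi_i(x)\le\varphi_i(x;x')+\frac L2\|x-x'\|_S^2\qquad(x,x'\in T_i). \tag{15}
$$

We use four lemmas, proved in Appendices A–D. The first says that Step 2 finds a nearly stationary point with no logarithmic overhead. Put $\sigma=1/100$.

**Lemma 1.** *Let $\kappa<8L$, let $x_i^\circ$ minimize $\varphi_i$, and put $\rho_i=\|a_i-x_i^\circ\|_S$. The routine in Appendix A takes $O(\sqrt{L/\kappa})$ local steps. For its output $\hat x_i$ there exist $\tilde x_i\in T_i$ and $\xi_i\in\partial\varphi_i(\tilde x_i)$ such that*

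$$
\|\xi_i\|_*\le\sigma\kappa\rho_i,\qquad L\|\hat x_i-\tilde x_i\|_S\le\sigma\kappa\rho_i .
$$

The second lemma controls the error made by ignoring the other agents during Step 2. It requires

$$
\|J_i(x)-\bar J_i\|\le1/\gamma\qquad\text{for all }i\text{ and all }x\in T_i. \tag{16}
$$

**Lemma 2.** *If Step 3 is reached and (16) holds, then*

$$
\|\hat x-y'\|_S\le\min\{1,\kappa/(8L)\}\,\|w-y'\|_S .
$$

Fix a minimizer $x^\star$ of $\Phi$ on $\mathcal X$, and put $\Phi^\star=\Phi(x^\star)$ and $\zeta^\star=(x^\star,u(x^\star))$. An iteration that is not a descent separates $\zeta$ from $\zeta^\star$ with a margin.

**Lemma 3.** *Suppose that $\Phi(y)-\Phi^\star>\varepsilon$, that (16) holds, and that the iteration is not a descent. Then $V\ne0$ and*

$$
V^T(\zeta-\zeta^\star)\ge8\theta D\|V\|_* . \tag{17}
$$

We measure the effect of a cut by two potentials,

$$
\Theta=\|\zeta-\zeta^\star\|_{H^{-1}}^2,\qquad\Lambda=\ln\det(I+E^THE).
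$$

Call a cut *deep* if $\|V\|_*\ge\frac12\|V\|_H$, and *aligned* otherwise. Put $\eta=4\tau D^2/(1-\theta)$.

**Lemma 4.** *Step 4 preserves $0\prec H\preceq I$ and does not increase $\Lambda$. Suppose also that $\Theta\le4D^2$ and that $V\ne0$ satisfies (17). Then:*

(a) *a deep cut decreases $\Theta$ by at least $\eta$;*

(b) *an aligned cut increases $\Theta$ by at most $\eta$ and decreases $\Lambda$ by at least $3\theta/4$.*

We can now show that each epoch halves the error bound.

**Lemma 5.** *An epoch that starts with $\Phi(y)-\Phi^\star\le2\varepsilon$ ends with $\Phi(y)-\Phi^\star\le\varepsilon$.*

*Proof:* Suppose not. Since $\Phi(y)$ never increases, $\Phi(y)-\Phi^\star>\varepsilon$ throughout the epoch. There are therefore fewer than $2/\tau$ descents. The refreshes divide the epoch into at most $1+2/(\tau n_r)\le17D/r$ periods, and $E$ is fixed within each period.

We prove by induction that $\Theta\le4D^2$ throughout. Initially $H=I$, so $\Theta=\|y-x^\star\|^2+\|u(x^\star)\|^2\le2D^2$. Suppose that the bound has held at the start of every iteration up to the current one.

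In each of these iterations, $H^{-1}\succeq I$ shows that the $x$-part of $\zeta$ is within $2D$ of $x^\star$, and hence within $3D$ of $y$. By (8), every point of $T_i$ is within $4\tau D$ of $y_i$. In particular, each descent has moved $y_i$ by at most $4\tau D$. Fewer than $n_r$ descents have occurred since the last refresh. Thus $T_i$ lies within $4n_r\tau D\le r$ of the point at which $\bar J_i$ was evaluated, and (5) gives (16). Lemmas 3 and 4 therefore apply to all cuts so far, including the current one.

In each period, $\Lambda$ starts at a value at most $d\ell_\varepsilon$ and stays non-negative. By Lemma 4 and (6), the number $n_a$ of aligned cuts so far satisfies

$$
n_a\le\frac{17D}{r}\cdot\frac{4d\ell_\varepsilon}{3\theta}\le\frac{68}{306\,\theta^2}\le\frac1{4\tau}.
$$

A descent leaves $\zeta$ unchanged, and a refresh cannot increase $\Theta$. After the current iteration we thus have $\Theta\le2D^2+\eta/(4\tau)\le4D^2$, which completes the induction.

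Now let $n_a$ and $n_d$ count the aligned and deep cuts of the whole epoch. From $0\le\Theta\le2D^2+\eta(n_a-n_d)$ we obtain $n_d\le n_a+1/(2\tau)\le3/(4\tau)$. The number of iterations is then less than

$$
\frac2\tau+\frac1{4\tau}+\frac3{4\tau}=\frac3\tau ,
$$

a contradiction. ∎

It remains to count the work.

**Lemma 6.** *Let $\kappa_0\in(0,L]$ and $0<\varepsilon<\varepsilon_0$. Start the epochs from any $y\in\mathcal X$ with $\Phi(y)-\Phi^\star\le\varepsilon_0$. Then an epoch ends with $\Phi(y)-\Phi^\star\le\varepsilon$ after*

$$
n_\varepsilon=O\Big(\sqrt{\kappa_0D^2/\varepsilon}+(dD/r)^2\ell_\varepsilon^3\Big)
$$

*iterations in total. These take $O(\sqrt{LD^2/\varepsilon}+n_\varepsilon)$ local steps per agent and $O(N^3Q\,n_\varepsilon)$ communication slots.*

*Proof:* By Lemma 5, the first $\lceil\log_2(\varepsilon_0/\varepsilon)\rceil=O(\ell_\varepsilon)$ epochs suffice. Their tolerances decrease geometrically and exceed $\varepsilon/2$. Summing $\lceil3/\tau\rceil$ over them and using (6) gives $n_\varepsilon$.

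An iteration takes $O(1+\sqrt{L/\kappa})$ local steps. In an epoch with tolerance $\varepsilon'$, we have $\tau^{-1}\sqrt{L/\kappa}=\sqrt{200LD^2/\varepsilon'}$. Another geometric sum gives the number of local steps.

In one iteration, agent $i$ broadcasts at most the following:

- in Step 1, the values $\|w_i-a_i\|_S$ and $f_i(a_i)$;
- in Step 3, the values $f_i(\hat x_i)$, $f_i(y_i')$, $g_i(y_i')$ and $\lambda_i$;
- in Step 4, its summands of $\|V\|^2$ and $Z^TV$, and then its block of $E^Th$.

The agents also broadcast $f_i(y_i)$ and $g_i(y_i)$ once at the start. With these data, each agent can perform both tests, compute its own rows of all updates, and keep a copy of $E^TZ$.

The vector $Z^TV$ has at most $d$ entries, which fill $N$ packets. Every other item fills at most one packet. An iteration therefore uses $O(N^2)$ broadcasts, or $O(N^3Q)$ slots. ∎

We now prove the theorem. By (2), $\Phi(\bar x)-\mathcal F^\star\le\gamma_0D_\lambda\le\varepsilon_0$. For $\varepsilon<\varepsilon_0$, we also have $\ell_\varepsilon\le2\ln(A/\varepsilon)$. Since $N^3Q\sqrt{\kappa_0}=\sqrt L$, Lemma 6 shows that accuracy $\varepsilon$ is reached within

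$$
C_1\sqrt{LD^2/\varepsilon}+C_1N^3Q\,(dD/r)^2\ln^3(A/\varepsilon) \tag{18}
$$

slots, where $C_1$ is absolute. By Proposition 1, every output is feasible and has error at most $\Phi(y)-\mathcal F^\star$, a quantity that never increases.

Take $C=\max\{4C_1^2,2C_1\}$, and let $\varepsilon$ be the larger of the two terms on the right of (13). If $\varepsilon\ge\varepsilon_0$, there is nothing to prove. Otherwise, each term of (18) is at most $k/2$, and (13) follows. ∎

A different choice of $\kappa_0$ shows that the applications of Section II-B need very little communication.

**Corollary 1.** *Suppose that the $J_i$ are constant, and fix $0<\varepsilon<\varepsilon_0$. With $\kappa_0=\min\{L,\varepsilon/D^2\}$ and $r=D$, Algorithm 1 finds a feasible $\varepsilon$-optimal point using $O(\sqrt{LD^2/\varepsilon}+d^2\ell_\varepsilon^3)$ local steps per agent and $O(N^3Qd^2\ell_\varepsilon^3)$ communication slots. Here $\ell_\varepsilon$ grows logarithmically in $1/\varepsilon$.*

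*Proof:* Apply Lemma 6 and Proposition 1. ∎

### D. Proof of Theorem 2

Assumption 3 was used only to obtain (14). Otherwise the proofs require only that $g_i(\cdot;x')$ be continuous and componentwise convex. With $g_i(x;x')=g_i(x)$, these properties hold, and so does (14) with $L=G_{\bar{\mathcal F}}$. The proof of Theorem 1 applies unchanged. ∎

### E. Proof of Theorem 3

Lemmas 1–6 concern only the minimization of $\Phi$ over a product of compact convex sets, and they do not use Slater's condition. They remain valid if the agents have different dimensions, and if $\varepsilon_0$ is any number at least $NC_gD_\lambda$. We use them as a solver for auxiliary problems, keeping the same $\kappa_0$.

For $0<\beta\le1$, give agent 1 an additional variable $\nu\in\mathcal D$, and let

$$
\Phi_\beta(x,\nu)=\bar{\mathcal F}(x)+\frac\beta2\big(\|x-\bar x\|^2+\|\nu\|^2\big)+D_\lambda\|(g(x)-\beta\nu)^+\| .
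$$

This function has the form (3). The quadratic terms make up one more component of the $f_i$, on which the outer function depends linearly, so (5) is unaffected.

Let $(x_\beta,\lambda_\beta)$ be the saddle point on $\mathcal X\times\mathcal D$ of

$$
\mathcal L_\beta(x,\lambda)=\mathcal L(x,\lambda)+\frac\beta2\|x-\bar x\|^2-\frac\beta2\|\lambda\|^2 .
$$

Bounding the penalty from below by $\lambda_\beta^T(g(x)-\beta\nu)$ gives

$$
\Phi_\beta(x,\nu)\ge\mathcal L_\beta(x,\lambda_\beta)+\frac\beta2\|\nu-\lambda_\beta\|^2\ge\mathcal L_\beta(x_\beta,\lambda_\beta)+\frac\beta2\|(x,\nu)-(x_\beta,\lambda_\beta)\|^2 . \tag{19}
$$

Equality holds at $(x_\beta,\lambda_\beta)$, because $\lambda_\beta$ maximizes $\lambda^T(g(x_\beta)-\beta\lambda_\beta)$ over $\mathcal D$.

We recall the standard Tikhonov argument. By monotonicity of the saddle operator, $(x_\beta,\lambda_\beta)$ is no farther from $(\bar x,0)$ than any saddle point of $\mathcal L$. By continuity, its cluster points as $\beta\downarrow0$ are saddle points of $\mathcal L$. It therefore converges to the saddle point $(x^\star,\lambda^\star)$ nearest to $(\bar x,0)$, which is an optimal pair by Proposition 1.

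The variant runs in phases $s=1,2,\dots$, with $\beta=1/s$ and $\varepsilon_s=2^{-s}\varepsilon_0$:

1. Starting from $(\bar x,0)$, minimize $\Phi_\beta$ to accuracy $\beta^2$. Call the result $(c^s,\nu^s)$.
2. For $j=0,\dots,s$, minimize $\Phi$ over $\mathcal X^j$ to accuracy $\varepsilon_s$, obtaining $y^j$. For $j=0$, use $\mathcal X^0=\mathcal X$ and start from $\bar x$. For $j\ge1$, start from $c^s$ and use
$$\mathcal X^j=\prod_i\{x_i\in\mathcal X_i:\|x_i-c_i^s\|\le2^{-j}D/\sqrt N\}.$$
3. Choose the largest $j$ with $\Phi(y^j)\le\Phi(y^0)+\varepsilon_s$. Output $\mathcal R(y^j)$, and broadcast $\nu^s$ as the multiplier.

By (19), $(c^s,\nu^s)\to(x^\star,\lambda^\star)$. For each fixed $j$, we thus have $x^\star\in\mathcal X^j$ for all large $s$, and then $y^j$ passes the test in item 3. Hence the chosen index tends to infinity, and the chosen point tends to $x^\star$. Since $\mathcal R$ is continuous and fixes $x^\star$, the outputs tend to $x^\star$ as well. The output of phase $s$ is feasible and has error at most $2\varepsilon_s$.

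To bound the time, note that $\Phi(x)\le\Phi_\beta(x,\nu)+D_\lambda^2$ and $\min\Phi_\beta\le\mathcal F^\star+D^2$. All initial gaps are therefore at most $\varepsilon_0+D_\lambda^2+D^2+1$. For $j\ge1$, we use the diameter bound $D_j=2^{1-j}D$ and replace $r$ by $\min\{r,D_j\}$.

Since $\sum_{j\ge1}D_j\le2D$, Lemma 6 shows that the first $s$ phases take at most $O(\sqrt{LD^2/\varepsilon_s})+C's^5$ slots, where $C'$ does not depend on $s$ or $K$. For large $s$, the first term dominates. If $s$ is the last phase completed by a sufficiently late slot $k$, applying this bound to $s+1$ gives $\varepsilon_s=O(LD^2/k^2)$. ∎

## V. Conclusions

The problem of [1] can be solved over time-varying directed networks, with feasible iterates, at the rate of optimal centralized smooth minimization. Apart from their effect on $L$ and $D$, the network and the coupling contribute only an additive polylogarithmic term to the running time.

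This is a complexity result. The absolute constants are large, the transient is a high-degree polynomial in $N$, and we report no numerical experiments. It remains open whether the transient can be shortened substantially, and whether the same bound can be reached by anonymous agents that use only averaging.

## Appendix A: Proof of Lemma 1

We omit the index $i$. All distances are measured in the $S$-norm.

*The accelerated scheme.* Let $\psi$ be $\varphi$ plus a convex quadratic, and let $\psi(\cdot;x')$ be $\varphi(\cdot;x')$ plus the same quadratic. Start from $p_0=z_0\in T$. For $t=1,\dots,m$, put $\alpha_t=2/(t+1)$ and

$$
\begin{aligned}
c_t&=(1-\alpha_t)p_{t-1}+\alpha_tz_{t-1},\\
z_t&=\arg\min_x\ \psi(x;c_t)+\tfrac{\alpha_tL}2\|x-z_{t-1}\|_S^2,\\
p_t&=(1-\alpha_t)p_{t-1}+\alpha_tz_t .
\end{aligned}
$$

Let $z^\circ$ minimize $\psi$. By (15), convexity of the model and the optimality of $z_t$,

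$$
\begin{aligned}
\psi(p_t)&\le(1-\alpha_t)\psi(p_{t-1})+\alpha_t\Big[\psi(z_t;c_t)+\tfrac{\alpha_tL}2\|z_t-z_{t-1}\|_S^2\Big]\\
&\le(1-\alpha_t)\psi(p_{t-1})+\alpha_t\psi(z^\circ)+\tfrac{\alpha_t^2L}2\big(\|z^\circ-z_{t-1}\|_S^2-\|z^\circ-z_t\|_S^2\big).
\end{aligned}
$$

Subtract $\psi(z^\circ)$, divide by $\alpha_t^2$, and sum over $t$. Since $\alpha_1=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$, we get

$$
\psi(p_m)-\psi(z^\circ)\le2L\|z_0-z^\circ\|_S^2/m^2 . \tag{A.1}
$$

*The routine.* Let $\chi=\sigma/12$, and let $n\ge0$ be the least integer with $4^n\kappa\ge L$. Put $\psi^0=\varphi$ and $x^0=a$. For $j=0,\dots,n$, apply

$$
m_j=\Big\lceil(2/\chi)\sqrt{L/(4^j\kappa)}\,\Big\rceil
$$

steps of the scheme to $\psi^j$, starting from $x^j$. Call the result $x^{j+1}$, and set

$$
\psi^{j+1}=\psi^j+\tfrac32\,4^j\kappa\,\|\cdot-x^{j+1}\|_S^2 .
$$

The output is $\hat x=x^{n+1}$. Since $\kappa<8L$, we have $\sum_jm_j=O(\sqrt{L/\kappa})$.

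*Analysis.* The function $\psi^j$ is $4^j\kappa$-strongly convex. Let $o^j$ be its minimizer, so that $o^0=x^\circ$. By (A.1),

$$
\|x^{j+1}-o^j\|_S\le\chi\|x^j-o^j\|_S .
$$

The point $o^{j+1}$ is the image of $x^{j+1}$ under a proximal map of $\psi^j$, and this map fixes $o^j$. Firm non-expansiveness gives

$$
\|o^{j+1}-o^j\|_S^2+\|x^{j+1}-o^{j+1}\|_S^2\le\|x^{j+1}-o^j\|_S^2 .
$$

By induction, all three of these distances are at most $\chi^{j+1}\rho$.

Take $\tilde x=o^n$. Then $\|x^j-\tilde x\|_S\le2\chi^j\rho$ for $1\le j\le n$. The optimality of $\tilde x$ for $\psi^n$ gives

$$
\xi:=\sum_{j=1}^n3\cdot4^{j-1}\kappa\,S(x^j-\tilde x)\in\partial\varphi(\tilde x),\qquad\|\xi\|_*\le\frac{6\chi\kappa\rho}{1-4\chi}\le\sigma\kappa\rho .
$$

Finally, $L\|\hat x-\tilde x\|_S\le4^n\kappa\chi^{n+1}\rho\le\sigma\kappa\rho$. ∎

## Appendix B: Proof of Lemma 2

Put $\Delta=\|w-y'\|_S$. Since $a$ is the $S$-projection of $w$ onto $\mathcal X$ and $y'\in\mathcal X$, we have $\|a-y'\|_S\le\Delta$. This proves the lemma when $\kappa\ge8L$, because then $\hat x=a$.

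Let $\kappa<8L$. By (16), for $x\in T_i$ and any $v$,

$$
\|J_i(x)v\|\le\|\bar J_iv\|+\|v\|/\gamma\le(\sqrt2/\gamma)\|v\|_S . \tag{B.1}
$$

The linear part of $\mathcal F$ cancels in $e_i$. Thus $e_i$ is $J_i(\hat x_i)^T$ times a difference of two values of $\nabla\tilde{\mathcal F}$, whose arguments differ by $\sum_{j\ne i}\Pi(f_j(\hat x_j)-f_j(a_j))$. Apply (B.1) along the segments $[a_j,\hat x_j]\subset T_j$, and apply its dual form to $J_i(\hat x_i)^T$. This gives

$$
\|e_i\|_*\le\frac{2G_{\mathcal F}}{\gamma^2}\sqrt N\,\|\hat x-a\|_S,\qquad\text{and so}\qquad\|e\|_*\le\sigma\kappa_0\|\hat x-a\|_S\le\sigma\kappa\|\hat x-a\|_S . \tag{B.2}
$$

Stack the vectors of Lemma 1, and put $\rho=\|a-x^\circ\|_S$. Strong convexity gives $\|\tilde x-x^\circ\|_S\le\|\xi\|_*/\kappa\le\sigma\rho$. Lemma 1 also gives $\|\hat x-\tilde x\|_S\le8\sigma\rho$. Hence $\|\hat x-a\|_S\le2\rho$, and (B.2) yields $\|\xi+e\|_*\le3\sigma\kappa\rho$.

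The objective in (10) is $2L$-strongly convex. Compare its values at $y_i'$ and $\tilde x_i$, use (15) and $\xi_i\in\partial\varphi_i(\tilde x_i)$, and sum over $i$:

$$
\frac L2\|y'-\hat x\|_S^2+L\|y'-\tilde x\|_S^2+(\xi+e)^T(y'-\tilde x)\le L\|\tilde x-\hat x\|_S^2 .
$$

The second and third terms on the left sum to at least $-\|\xi+e\|_*^2/(4L)$. Therefore

$$
L^2\|y'-\hat x\|_S^2\le2L^2\|\tilde x-\hat x\|_S^2+\tfrac12\|\xi+e\|_*^2\le9\sigma^2\kappa^2\rho^2 .
$$

In particular, $\|y'-\hat x\|_S\le24\sigma\rho$, so $\|y'-x^\circ\|_S\le33\sigma\rho$. It follows that $\Delta\ge\|a-y'\|_S\ge\rho/2$. Hence

$$
\|y'-\hat x\|_S\le\frac{6\sigma\kappa}{L}\Delta\le\frac{\kappa}{8L}\Delta . \qquad∎
$$

## Appendix C: Proof of Lemma 3

Let $(x^\tau,u^\tau)=(1-\tau)(y,u(y))+\tau\zeta^\star\in\mathcal X\times\mathcal U$. By (8) and Proposition 1(c),

$$
(w,u)-(x^\tau,u^\tau)=\tau(\zeta-\zeta^\star),\qquad\Psi(x^\tau,u^\tau)<\Phi(y)-\tau\varepsilon . \tag{C.1}
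$$

Suppose first that $V$ comes from Step 1. Then $\|V\|_*=\|w-a\|_S\ge\tau D$, so $V\ne0$. The projection inequality gives

$$
\tau V^T(\zeta-\zeta^\star)=(w-a)^TS(w-x^\tau)\ge\|w-a\|_S^2\ge\tau D\|V\|_* .
$$

This implies (17), since $8\theta\le1$.

Now suppose that $V$ comes from Step 3. Use, in turn, convexity, the minimizing property of $y_i'$, and the equality satisfied by $\lambda_i$ together with (14) and the smoothness of $\bar{\mathcal F}$:

$$
\begin{aligned}
\Psi(x^\tau,u^\tau)&\ge\bar{\mathcal F}(\hat x)+\nabla\bar{\mathcal F}(\hat x)^T(x^\tau-\hat x)+\sum_i\lambda_i^T\big(g_i(x_i^\tau;\hat x_i)-bu_i^\tau\big)\\
&\ge\bar{\mathcal F}(\hat x)+\nabla\bar{\mathcal F}(\hat x)^T(y'-\hat x)+\sum_i\lambda_i^T\big(g_i(y_i';\hat x_i)-bu_i\big)+V_x^T(x^\tau-y')+V_u^T(u^\tau-u)\\
&\ge\Psi(y',u)-\frac L2\|y'-\hat x\|_S^2+V_x^T(x^\tau-y')+V_u^T(u^\tau-u).
\end{aligned}
$$

The second line also uses $u^\tau-u\in\mathcal U$. Since the iteration is not a descent, $\Psi(y',u)\ge\Phi(y')>\Phi(y)-\tau\varepsilon/2$. Together with (C.1), this gives

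$$
\tau V^T(\zeta-\zeta^\star)\ge\frac{\tau\varepsilon}2+V_x^T(w-y')-\frac L2\|y'-\hat x\|_S^2 . \tag{C.2}
$$

Put $q_i=(\kappa+\mu_i)S(w_i-y_i')$, $\Gamma=q^T(w-y')$ and $\Delta=\|w-y'\|_S$. Then $\Gamma\ge\kappa\Delta^2$ and $\|q\|_*\ge\kappa\Delta$. Lemma 2 gives

$$
\|V_x-q\|_*\le\kappa\Delta/4,\qquad\frac L2\|y'-\hat x\|_S^2\le\kappa\Delta^2/16 .
$$

Hence $\|V_x\|_*\le\frac54\|q\|_*$, and (C.2) yields

$$
V^T(\zeta-\zeta^\star)\ge\frac\varepsilon2+\frac\Gamma{2\tau}>0 . \tag{C.3}
$$

In particular, $V\ne0$.

The $i$th summand of $\Gamma$ equals $\|q_i\|_*^2/\kappa$ if $\mu_i=0$, and $\tau D\|q_i\|_*$ if $\mu_i>0$. The function $t\mapsto\min\{t/\kappa,\tau D\sqrt t\}$ is concave and vanishes at zero, so it is subadditive. Thus $\Gamma\ge\min\{\|q\|_*^2/\kappa,\ \tau D\|q\|_*\}$. By the inequality of arithmetic and geometric means, (6), and $\theta\le1/20$,

$$
\frac\varepsilon4+\frac\Gamma{2\tau}\ge\min\Big\{\sqrt{\frac{\varepsilon}{2\kappa\tau}},\ \frac D2\Big\}\|q\|_*=10\theta D\|q\|_*\ge8\theta D\|V_x\|_* .
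$$

Also, $\|V_u\|_*\le b\sqrt N D_\lambda/\gamma_u\le\varepsilon/(4D)$, so $\varepsilon/4\ge8\theta D\|V_u\|_*$. Adding the last two estimates and using (C.3) proves (17). ∎

## Appendix D: Proof of Lemma 4

If $V=0$, nothing changes. Otherwise put $v=V/\|V\|_H$, so that $h=Hv$ and $v^Th=1$. The update (12) replaces $H$ by $H_+=H-\theta hh^T$. The Sherman–Morrison formula gives

$$
H_+^{-1}=H^{-1}+\frac\theta{1-\theta}vv^T ,
$$

so $0\prec H_+\preceq I$.

The replacement of $Z$ by $Z\Omega$, if it occurs, adds $(Z\omega)(Z\omega)^T$ to $H_+$. This preserves $0\prec H_+\preceq I$ and cannot increase $\Theta$. It leaves $\Lambda$ unchanged, because $E^TZ\omega=0$. It therefore suffices to study (12).

*The potential $\Lambda$.* Put $B=I+E^THE$. By the matrix determinant lemma, (12) multiplies $\det B$ by $1-\theta\,h^TEB^{-1}E^Th\le1$. So $\Lambda$ does not increase. Completing the square gives

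$$
1-h^TEB^{-1}E^Th=\min_z\big\{\|v-Ez\|_H^2+\|z\|^2\big\}\le\min_z\big\{\|v-Ez\|^2+\|z\|^2\big\}=\|v\|_*^2 .
$$

For an aligned cut, $\|v\|_*^2<1/4$. The factor is then at most $1-3\theta/4$, so $\Lambda$ decreases by at least $3\theta/4$.

*The potential $\Theta$.* Put $\delta=v^T(\zeta-\zeta^\star)$. By (17) and the Cauchy–Schwarz inequality, $0\le\delta\le\sqrt\Theta\le2D$. Expanding the new value of $\Theta$ gives

$$
\Theta_+-\Theta=\frac{(\delta-2\theta D)^2}{1-\theta}-\delta^2=\frac{\theta\delta^2-4\theta D\delta+4\theta^2D^2}{1-\theta}\le\frac{2\theta D\,(2\theta D-\delta)}{1-\theta}.
$$

The right side is always at most $\eta$. For a deep cut, (17) gives $\delta\ge4\theta D$, and the right side is at most $-\eta$. ∎

## References

[1] T.-H. Chang, A. Nedić, and A. Scaglione, "Distributed constrained optimization by consensus-based primal-dual perturbation method," *IEEE Trans. Automatic Control*, vol. 59, 2014; arXiv:1304.5590.

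[2] X. Wu, H. Wang, and J. Lu, "Distributed optimization with coupling constraints," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[3] Z. Liu, X. Wu, D. Wang, and J. Lu, "A unified dual consensus approach to distributed optimization with globally-coupled constraints," arXiv:2503.10534, 2025.

[4] N. S. Aybat and E. Yazdandoost Hamedani, "A distributed ADMM-like method for resource sharing over time-varying networks," *SIAM J. Optim.*, vol. 29, 2019.

[5] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422, 2026.

[6] K. Du and M. Meng, "Linear convergence of distributed aggregative optimization with coupled inequality constraints," arXiv:2306.06700, 2023.

[7] D. Yarmoshik, A. Rogozin, N. Kiselev, D. Dorin, A. Gasnikov, and D. Kovalev, "Decentralized optimization with coupled constraints," arXiv:2407.02020, 2024.

[8] D. Yarmoshik, N. T. Nguyen, A. Rogozin, and A. Gasnikov, "Decentralized optimization with mixed affine constraints," arXiv:2602.04479, 2026.

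[9] E. Obzherin, I. Khomchenko, N. Shelegeda, N. T. Nguyen, D. Yarmoshik, A. Rogozin, and A. Gasnikov, "Decentralized optimization with cross-coupled mixed affine constraints," arXiv:2609.33021, 2026.

[10] Y. Xu, "First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems," *SIAM J. Optim.*, vol. 32, 2022; arXiv:2010.02282.

[11] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa, "Solving smooth min-min and min-max problems by mixed oracle algorithms," arXiv:2103.00434, 2021.

[12] I. Fomin and A. V. Gasnikov, "Saddle-point problems with a low-dimensional block do not need accurate inner solves," arXiv:2609.32441, 2026.

[13] Z. Zhang and G. Lan, "Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization," arXiv:2210.05807, revised 2026.

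[14] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Math. Program.*, vol. 185, 2021.

[15] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," *Automatica*, vol. 131, 2021.

[16] G. Lan, "Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization," *Math. Program.*, vol. 149, 2015.

[17] R. D. C. Monteiro and B. F. Svaiter, "An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods," *SIAM J. Optim.*, vol. 23, 2013.

[18] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, vol. 34, 2005.

[19] A. Rodomanov and Y. Nesterov, "Subgradient ellipsoid method for nonsmooth convex problems," *Math. Program.*, vol. 199, 2023; arXiv:2106.13340.

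[20] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," arXiv:2310.12139, 2023.

[21] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, 2008.

[22] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[23] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.
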